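\documentclass[a4paper,10pt]{article}
\usepackage[margin=2.4cm]{geometry}
\usepackage{amsfonts,amsmath,amssymb,cite}
\renewcommand{\thesection}{\Roman{section}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\def\tr{\mathop{\rm Tr}\nolimits}
\def\G{\mathcal G}
\def\D{\mathcal D}
\def\W{\mathcal W}
\def\HH{\mathcal H}
\newcommand{\ev}[1]{\langle #1\rangle}

\title{\bf The Lossy Three-Photon Parametric Amplifier is Mean Square Stable under Every Static Hamiltonian Perturbation with Bounded Second Derivatives}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies the robust stability of a fully quantum two-mode parametric amplifier in which one pump photon is converted into three signal photons. The signal and the pump lose photons to vacuum fields at rates $\kappa_a,\kappa_b>0$. The Hamiltonian is subject to a time-independent perturbation satisfying a sector bound and a bound on its second derivatives. We prove that the system is robustly mean square stable however large these bounds are. For every such perturbation, the supremum of the achievable decay rates is $\min\{\kappa_b,(3\kappa_a+\kappa_b)/4\}$. The semi-classical model fails to predict this: when the pump is squeezed above threshold, it has an open set of exponentially growing solutions. The same squeezing is shown to destabilize the fully quantum model of the usual two-photon amplifier.
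\end{abstract}

\section{Introduction}\label{sec:intro}

A series of papers has asked when an open quantum system, described by a triple $(S,L,H)$ as in \cite{JG10}, remains mean square stable in the presence of an unknown term in its Hamiltonian. Small gain conditions are given in \cite{PUJ,P13}, a Popov condition is used in \cite{P13b}, and other uncertainty descriptions are treated in \cite{P13c,SVP}. In each case the nominal system is linear, and the stability condition restricts the size or the sign of the perturbation.

The paper \cite{P13} applies this theory to an optical parametric amplifier (OPA), in which one pump photon is converted into two signal photons. The conversion term is not globally sector bounded. The conclusion is therefore confined to a region of field amplitudes, which is interpreted semi-classically. The power series Hamiltonians of \cite{P13} also contain conversion terms of higher order. This suggests the following question. If the conversion term is kept exactly, as part of the nominal Hamiltonian, how large a perturbation can the quantum amplifier tolerate, and does the semi-classical model give the right answer?

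We answer this question for three-photon conversion, a process observed in \cite{Chang}. With a classical pump, this process leads to well known divergences \cite{FNS}, which disappear when the pump is quantized \cite{Hil}. The lossy two-mode system was simulated in \cite{FSM}, and \cite{SdF} analyzes the local stability of steady states with a classical pump. We are not aware of an earlier global stability result for this system under large perturbations which break the Manley--Rowe conservation law.

In this paper, we show that the lossy three-photon amplifier needs no small gain condition. It is mean square stable under every time-independent, sector bounded perturbation with bounded second derivatives, and the perturbation does not even change the optimal decay rate (Theorem~\ref{T1}). In particular, any quadratic Hamiltonian may be added, whether or not the resulting linear system is stable. Theorem~\ref{T2} shows that this is false for the semi-classical equations of the same amplifier, and also for the quantum OPA of \cite{P13}.

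The mechanism can be described informally as follows. A Hamiltonian perturbation supplies photons only while the pump phase is locked to it. This phase rotates at a speed proportional to the conversion energy $H$ divided by the pump photon number. Without noise, damping keeps $H$ small and locking is possible. With about $M$ photons present, vacuum noise spreads $H$ over a range of about $M^{7/5}$, which is much larger than $M$, and locking is lost.

Stabilization by noise is a classical idea \cite{ACW,HM}. Our proof draws on the interplay between fast transport and diffusion in \cite{CKRZ}, time averaging at high energy as in \cite{BL}, positive commutators as in \cite{Mou}, and a variant of the quantum de Bruijn identity \cite{KS}. It also uses a spectral parity effect, Lemma~\ref{Lgap}. Related parity effects appear in \cite{Ash} for truncations of the classical pump model and in \cite{Nou} for two-photon conversion.

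\section{Robust Stability of the Uncertain Three-Photon Amplifier}\label{sec:main}

Let $a$ and $b$ be the annihilation operators of the signal and the pump, and let $^*$ denote the adjoint. For $k\in\{2,3\}$ and constants $\chi,\kappa_a,\kappa_b>0$, we consider the system $(S,L,E)$ with
\begin{equation}\label{sys}
S=I,\quad L=\begin{bmatrix}\sqrt{\kappa_a}\,a\\ \sqrt{\kappa_b}\,b\end{bmatrix},\quad E=H+f,\quad H=\chi(A+A^*),\quad A=b^*a^k .
\end{equation}
Up to a phase change of $b$, the case $k=2$, $f=0$ is the OPA of \cite{P13}. We write
\[
N=a^*a,\qquad N_b=b^*b,\qquad Q=N+kN_b,\qquad \nu=(k\kappa_a+\kappa_b)/2 .
\]
The operator $Q$ commutes with $H$. The generator of the system is
\[
\G(W)=i[E,W]+\D(W),\qquad \D(W)=\tfrac12\sum_{x=a,b}\kappa_x\big(x^*[W,x]+[x^*,W]x\big).
\]
States evolve according to the dual equation $\dot\rho=\G_*(\rho)$, understood entrywise in the number basis; its solution is constructed in Lemma~\ref{Ltrunc}. We write $\ev W_t=\tr(\rho_tW)=\tr(\rho_0\Phi_t(W))$. Note that
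\begin{equation}\label{prod}
\D(H)=-\nu H,\qquad \D(VW)=\D(V)W+V\D(W)+\sum_{x=a,b}\kappa_x[x^*,V][W,x].
\end{equation}

For $\delta>0$, let $\W_\delta$ be the set of time-independent symmetric operators $f$, defined on the span of the number states, such that
\begin{gather}
\|f\psi\|\le\delta\|(Q+1)\psi\|,\qquad \|[x,f]\psi\|\le\delta\|(Q+1)^{1/2}\psi\|,\label{sector}\\
\|[x',[x,f]]\psi\|\le\delta\|\psi\|\label{lip}
\end{gather}
for all $x,x'\in\{a,b,a^*,b^*\}$. The commutators are taken as matrices in the number basis. Up to sign they are the formal partial derivatives of \cite{P13}, so (\ref{sector}) is a sector bound and (\ref{lip}) is a Lipschitz bound. Unlike \cite{P13}, we also bound the mixed second derivatives, but we do not require a power series form. Every Hamiltonian of degree at most two belongs to some $\W_\delta$, as does a Josephson term such as $\cos(a+a^*)$.

The following notion is equivalent to the one used in \cite{PUJ,P13}.

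\begin{definition}
The system (\ref{sys}) is {\em robustly mean square stable over $\W_\delta$ with rate $c_2>0$} if there are constants $c_1,c_3$ such that, for all $f\in\W_\delta$ and all initial states,
\begin{equation}\label{ms}
\ev Q_t\le c_1e^{-c_2t}\ev Q_0+c_3\qquad\forall t\ge0 .
\end{equation}
\end{definition}

\begin{theorem}\label{T1}
Let $k=3$ and $c_*=\min\{\kappa_b,(3\kappa_a+\kappa_b)/4\}$. For every $\delta>0$ and every $c_2\in(0,c_*)$, the system (\ref{sys}) is robustly mean square stable over $\W_\delta$ with rate $c_2$. Conversely, there is no $f\in\W_\delta$ for which (\ref{ms}) holds for all initial states with some $c_2>c_*$.
\end{theorem}

The proof rests on ten lemmas. Lemmas \ref{Ltrunc}--\ref{Lgap} are preparatory, Lemmas \ref{Lres}--\ref{Lphase} show that the pump phase is uniformly distributed at high photon number, and Lemmas \ref{Ldyn}--\ref{Lloc} turn this into a decay estimate.

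We rescale time so that $\chi=1$. The letters $C,c$ denote positive constants which are independent of $f\in\W_\delta$ and of a large parameter $M$. The trace and Hilbert--Schmidt norms are $\|\cdot\|_1$ and $\|\cdot\|_2$. Spectral projections are written $1\{\cdot\}$, and $\HH_M$ is the range of $1\{Q\le M\}$.

A {\em cutoff} is an operator $\zeta=\zeta(Q/M)$ given by a smooth, compactly supported function with values in $[0,1]$. Fix a cutoff $\tilde\zeta$ whose function is $1$ on $[0,\frac12]$ and $0$ on $[1,\infty)$, and let $f_M=\tilde\zeta f\tilde\zeta$. When $f$ is replaced by $f_M$, the finite dimensional spaces $\HH_{M'}$, $M'\ge M$, are invariant. This defines a truncated evolution, which we mark with a superscript $M$.

\begin{lemma}\label{Ltrunc}
The states $\rho^M_t$ converge in trace norm. The limit $\rho_t$ defines a completely positive, trace preserving semigroup with $\ev{(Q+1)^p}_t\le e^{Ct}\ev{(Q+1)^p}_0$ for $p=1,2$. If $\ev{(Q+1)^2}_0\le m^2$, then $\rho_t$ is the only solution with locally bounded $\ev{Q^2}_t$, and
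\begin{equation}\label{trunc}
|\ev Y_t-\ev Y_t^M|\le C_t\,m^{3/2}M^{-1/2}
\end{equation}
whenever $Y$ commutes with $Q$ and $0\le Y\le C(Q+1)$.
\end{lemma}

\noindent{\em Proof:} For any cutoff, $[x,\zeta]$ is $x$ times a function of $Q$ of size $O(1/M)$, and the double commutators are $O(1/M)$. The Leibniz rule then gives $\zeta f\zeta\in\W_{C\delta}$. Let $B=i[f,Q]$. Expanding $Q$ and using (\ref{sector}), (\ref{lip}) gives $\pm B\le C(Q+1)$ and $\|B\psi\|\le C\|(Q+1)\psi\|$. The moment bounds follow for the truncated systems, uniformly in $M$.

Writing $\zeta$ as a Fourier integral of $e^{itQ/M}$ gives $\|[f,\zeta](Q+1)^{-1}\|\le C/M$. Let $\zeta,\zeta'$ be cutoffs with $\zeta'\zeta=\zeta$, and let $\G'$ be the generator with perturbation $f'=\zeta'f\zeta'$. Since $\zeta f-f'\zeta=\zeta'[\zeta,f]$ and
$\zeta x\rho x^*\zeta-x\zeta\rho\zeta x^*=[\zeta,x]\rho x^*\zeta+x\zeta\rho[x^*,\zeta]$, every state $\rho$ satisfies
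\begin{equation}\label{cut}
\|\zeta\G_*(\rho)\zeta-\G'_*(\zeta\rho\zeta)\|_1\le CM^{-1}\big(\tr\rho(Q+1)^2\big)^{1/2}.
\end{equation}
Take $\zeta'=\tilde\zeta$ and $\zeta=1$ on $[0,\frac14]$. By Duhamel's formula, any solution obeys
\[
\|\rho_t-\rho_t^M\|_1\le C(1+t)M^{-1}\sup_{\tau\le t}\ev{(Q+1)^2}_\tau^{1/2}.
\]
This proves uniqueness. Applied to $\rho^{M'}_t$ with $M'\ge2M$, it proves convergence, first for finite second moment and then, by density, for all states. The limit is a solution because $f_M\psi\to f\psi$ for number states $\psi$. Splitting $Y$ at $Q=\sqrt{mM}$ gives (\ref{trunc}). \hfill$\Box$

\medskip
For the rest of this section $k=3$. In Lemmas \ref{Lcoh}--\ref{Ldyn}, operator norms and $O(\cdot)$ refer to compressions to $\HH_{2M}$. This is harmless, since every product which occurs maps $\HH_M$ into $\HH_{M+C}$. Thus $x$ and $[x,f]$ are $O(M^{1/2})$, $f=O(M)$ and $H=O(M^2)$.

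Let $|z\rangle$, $z\in\mathbb C^2$, be the coherent states, and let ${\rm Op}(F)=\pi^{-2}\int F(z)|z\rangle\langle z|\,dz$. For a polynomial $p$ in $z,\bar z$, let $\hat p={\rm Op}(p(\cdot/\sqrt M))$. This is an antinormally ordered polynomial in the operators $x/\sqrt M$, and reordering changes it by $O(1/M)$. We also use $a,b,N,N_b,Q,A,H$ for the corresponding functions on $\mathbb C^2$.

\begin{lemma}\label{Lcoh}
Let $w=w_M$ be operators supported in $\HH_{M+C}$, with $w=O(1)$ and $[x,w]=O(M^{-1/2})$ for all $x$. Let $F(z)=\langle z|w|z\rangle$. Then $w={\rm Op}(F)+O(M^{-1/2})$. Along a subsequence, $F(\sqrt Mz)$ has a locally uniform limit $\mathsf w(z)$, and for every polynomial $p$,
\[
\limsup\|w-\hat p\|\le\sup_{|z|\le3}|\mathsf w-p| .
\]
Also, $\|[w,u]\|_2\le CM^{-1/2}(\|u\|_2+\|[a,u]\|_2+\|[b,u]\|_2)$ for every operator $u$ supported in $\HH_M$.
\end{lemma}

\noindent{\em Proof:} A phase space translation by $\xi$ changes $w$ by at most $C|\xi|M^{-1/2}$. Hence $F$ has Lipschitz constant $CM^{-1/2}$. The operator ${\rm Op}(F)$ is a Gaussian average of translates of $w$, which gives the first claim. The second follows from the Arzel\`a--Ascoli theorem, because coherent states with $|z|>3\sqrt M$ have overlap at most $e^{-c|z|^2}$ with $\HH_{2M}$.

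Finally, $[{\rm Op}(F),u]$ is a compression of the integral operator with kernel $(F(z)-F(z'))\langle z|u|z'\rangle$. We have
\[
(z_1-z_1')\langle z|u|z'\rangle=\langle z|(z_1-a)u|z'\rangle+\langle z|[a,u]|z'\rangle .
\]
The first kernel on the right has $L^2$ norm $\|u\|_2$, since displaced one-photon states also resolve the identity. The same argument applies to $z_2$. \hfill$\Box$

\begin{lemma}\label{Lvir}
Let $g=g(N)$ be real, $g_j=g(N+3j)$ and $G=i(Ag-gA^*)$. Then
\begin{equation}\label{vir}
i[H,G]=H(g_0-g_1)H+N_bd-e,\quad e=(g_{-1}+g_0)a^{*3}a^3,\quad d=(g_1+g_2)a^3a^{*3}-e .
\end{equation}
If $g=(1+N/\ell)^{-\alpha}$ with $1\le\alpha\le\frac32$ and $\ell\ge6$, then, uniformly in $N$ and $\ell$,
\begin{equation}\label{dform}
d=2g\Big[9\Big(1-\frac{2\alpha}3\frac N{N+\ell}\Big)N(N-1)+18N+6\Big]+O\Big(\frac{g\,(N+1)^2}{N+\ell}\Big).
\end{equation}
For $6\le\ell\le M$ there is a self-adjoint $G_\ell=O(M^{1/2})$, commuting with $Q$, such that on $\HH_M$
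\begin{equation}\label{upper}
N^{3/2}\le C\big(M\ell^{1/2}+\ell^{-5/2}H^2\big)-i[H,G_\ell].
\end{equation}
\end{lemma}

\noindent{\em Proof:} Using $Ag_j=g_{j+1}A$, we find
\[
i[H,G]=H(g_0-g_1)H+A(g_0+g_1)A^*-A^*(g_0+g_1)A,
\]
which is (\ref{vir}). For (\ref{dform}), use $[a^3,a^{*3}]=9N(N-1)+18N+6$ and $g_j/g=1-3j\alpha/(N+\ell)+O((N+\ell)^{-2})$. If $\alpha=\frac32$, then $d\le C\ell^2$, $g_0-g_1\le C/\ell$, and $e\ge c(\ell N)^{3/2}$ for $N\ge\ell$. This gives (\ref{upper}) with $G_\ell=C\ell^{-3/2}G$. \hfill$\Box$

\medskip
From now on, $\epsilon=10^{-3}$ and $\alpha=\frac32-\epsilon$.

\begin{lemma}\label{Lgap}
Fix $\theta\in(0,1)$ and an odd integer $m\ge1$. There is $\eta>0$ such that the following holds for large $M$. Let $\lambda,\lambda'$ be eigenvalues of $H$ in the eigenspaces $Q=q$ and $Q=q-3m$, where $\theta M\le q\le M$. If $|\lambda|,|\lambda'|\in[M,\eta M^2]$, then $|\lambda-\lambda'|>M^{3/5}$.
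\end{lemma}

\noindent{\em Proof:} Write $q=3K+r$ with $0\le r\le2$. In the basis $|3j+r,K-j\rangle$, a real unit eigenvector satisfies
\[
h_j\phi_{j-1}+h_{j+1}\phi_{j+1}=\lambda\phi_j,\qquad h_j^2=(3j+r)(3j+r-1)(3j+r-2)(K-j+1).
\]
Primed quantities are defined with $K-m$ in place of $K$. Let $v_j=(\phi_{j-1},\phi_j)$.

We first bound $v_j$ from below. Take $g=(1+N/\ell)^{-\alpha}$ with $\ell$ a large constant. By (\ref{dform}), there is $c_0>0$ such that $N_bd-e\ge cM(j+1)^{2-\alpha}$ for $j\le n:=\lfloor c_0M\rfloor\le K/2$. Replace $g$ by zero for $j>n$, which keeps it nonincreasing, and take the expectation of (\ref{vir}) in $\phi$. The left side vanishes, and only the indices $n-1,n,n+1$ give boundary terms. Hence
\[
\sum_{j\le n-2}\big(M(j+1)^{2-\alpha}+\lambda^2(j+1)^{-1-\alpha}\big)\phi_j^2\le CM^{4-\alpha}|v_n|^2 .
\]
For small $\eta$, (\ref{upper}) with $\ell=\eta^{2/3}M$ shows that $\sum_{j\le n-2}\phi_j^2\ge\frac12$. The arithmetic--geometric mean inequality with weights $(1+\alpha)/3$ and $(2-\alpha)/3$ now gives
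\begin{equation}\label{flux}
M^2|v_n|^2\ge cM(|\lambda|/M^2)^{0.334},
\end{equation}
and likewise for $v_n'$.

Next we use two Wronskians. For $1\le j\le n$, the ratio $\varrho_j=h_j/h_j'$ is monotone and equals $1+O(1/M)$. Define $s_0=t_0=1$, $t_j=\varrho_js_{j-1}$ and $s_j=t_{j-1}/\varrho_j$. Their logarithms are alternating sums of a monotone sequence, so $s_j,t_j=1+O(1/M)$. The two recurrences give the telescoping identity
\[
s_{n-1}h_n\phi_n\phi'_{n-1}-t_{n-1}h_n'\phi_{n-1}\phi_n'=\sum_{j<n}(s_j\lambda-t_j\lambda')\phi_j\phi_j' .
\]
Therefore
\[
M^2|\det(v_n,v_n')|\le C\big(|\lambda-\lambda'|+|\lambda|/M+M|v_n||v_n'|\big).
\]
Now start from the other end of the chain, pairing $\phi_j$ with $\phi'_{j-m}$. For $n\le j\le K$, the ratio $h_j/h'_{j-m}$ is again monotone and equals $1+O(1/M)$. So the same bound holds with $v'_{n-m}$ in place of $v_n'$.

Near $j=n$, one step of the recurrence is a rotation through a right angle, up to an error $O(\eta+1/M)$. Since $m$ is odd, $v'_{n-m}$ is nearly perpendicular to $v_n'$ and has nearly the same length. Thus the two determinants have absolute values summing to at least $\frac12|v_n||v_n'|$. If $|\lambda-\lambda'|\le M^{3/5}$, then (\ref{flux}) yields $c\xi^{0.334}\le M^{-2/5}+\xi$, where $\xi=|\lambda|/M^2\in[1/M,\eta]$. This is impossible for small $\eta$ and large $M$. \hfill$\Box$

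\medskip
Lemmas \ref{Lres}--\ref{Lphase} share the following setting. We fix $\theta\in(0,1)$ and let $M\to\infty$ along a sequence. For each $M$, we are given $f\in\W_{C\delta}$ and an operator $u$, both supported in the range of $1\{\theta M\le Q\le M\}$, such that $\|u\|_2\le1$ and, for all $x$,
\begin{equation}\label{hyp}
\|[x,u]\|_2^2\le C\log M,\qquad \|\G_*(uu^*)\|_1\le C,\qquad \|Hu\|_2=o(M^2).
\end{equation}
We write $\ev W=\tr(u^*Wu)$, $R=R_s=(E-is)^{-1}$ and $u_s=sR_su$. The dissipative part of $\G_*(\sigma)$ is $\sum_{x=a,b}\kappa_x(\frac12[x,\sigma]x^*+\frac12x[\sigma,x^*]+\sigma)$. Combining this with (\ref{hyp}) and Lemma~\ref{Lcoh} for $w=f/M$, we obtain
\begin{equation}\label{stat}
\|[H,uu^*]\|_1\le C(M\log M)^{1/2}.
\end{equation}

\begin{lemma}\label{Lres}
For a sufficiently large constant $C_0$ and all $s\in[C_0M,M^{7/5}]$,
\[
\|(N+1)^{3/2}R_su\|_2^2\le CM^{7/5}s^{-1}\log M .
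\]
Consequently, $T_s:=1+M\|(N+1)R_su\|_2^2\le CM^{29/15}s^{-4/3}\log M$.
\end{lemma}

\noindent{\em Proof:} Let $\Lambda=M^{7/5}$ and $u'=\Lambda(H-i\Lambda)^{-1}u$. By (\ref{stat}) and (\ref{upper}) with $\ell=M^{3/5}$, we have $\|N^{3/4}u'\|_2^2\le CM^{13/10}$, and hence $\|a^3u'\|_2\le C\Lambda$. Since $\|u_\Lambda-u'\|_2\le CM/\Lambda$, it follows that $\|a^3R_\Lambda u\|_2\le C$.

Let $v=a^3u$ and $r=\|Rv\|_2$. We have $[a^3,R]=R[E,a^3]R$ and $\|[E,a^3]\psi\|\le CM\|a^3\psi\|+CM^{3/2}\|\psi\|$. For $s\ge C_0M$, these give
\begin{equation}\label{swap}
\|a^3Ru-Rv\|_2\le C(Mr+M^{1/2})/s .
\end{equation}
The function $y(s)=sr^2={\rm Im}\tr(v^*R_sv)$ therefore satisfies $y(\Lambda)\le C\Lambda$. Also, $|y'|\le|\tr(v^*R^2v)|$. To estimate this quantity, put $W=a^{*3}R$. As $[b,H]=a^3$,
\[
\ev{[b,W]}=-\tr\big(v^*R(a^3+[b,f])Ru\big).
\]
Moving the commutator onto $uu^*$ bounds the left side by $C(\log M)^{1/2}(\|Wu\|_2+\|W^*u\|_2)$. Together with (\ref{swap}), this yields
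\[
|y'|\le C(\log M)^{1/2}(r+M^{1/2}/s)+Cr(Mr+M^{1/2})/s .
\]
Hence $\tilde y=(1+y)^{1/2}$ satisfies $|\tilde y'|\le C(s^{-1}\log M)^{1/2}+CMs^{-2}\tilde y$. Gronwall's inequality, applied downwards from $\Lambda$, gives $y\le C\Lambda\log M$. The first claim now follows from (\ref{swap}). The second follows from H\"older's inequality and $\|Ru\|_2\le1/s$. \hfill$\Box$

\medskip
For the next two lemmas, let $\|Y\|_\star=\|Y\|+\|\D(Y)\|+\|(N+1)Y(N+1)^{-1}\|+\sum_x\|[x,Y]\|$.

\begin{lemma}\label{Ldis}
Let $s$ be as in Lemma~\ref{Lres}, let $Y$ be self-adjoint, and let $X$ be a fixed polynomial. Then
\[
|\ev{\D(R^*YR)}|\le C\|Y\|_\star T_s/s^2,\qquad |\ev{\D(R\hat X)}|\le CT_s/s .
\]
\end{lemma}

\noindent{\em Proof:} For $x=a,b$, let $D_x=[E,x]$, so that $\|D_x\psi\|\le CM^{1/2}\|(N+1)\psi\|$. By (\ref{prod}),
\[
[R,x]=-RD_xR,\qquad \D(R)=-R\D(E)R+\sum_{x=a,b}\kappa_xRD_x^*RD_xR .
\]
Here $R\D(E)R=O(1/s)$, because $\D(E)=-\nu E+O(M)$. From $\|[E,N]\psi\|\le CM\|(N+1)\psi\|$ we get $\|(N+1)R(N+1)^{-1}\|\le2/s$, and likewise for $R^*$. We also have $R^*=R-2isR^*R$ and $R\hat X=\hat XR-R[E,\hat X]R$. In the last formula, $[f,\hat X]=O(1)$, and $[H,\hat X]/M$ is a polynomial in the $x/\sqrt M$ with bounded coefficients. It follows that
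\[
\|D_xRu\|_2+\|D_xR^*u\|_2+\|D_xR\hat Xu\|_2\le CT_s^{1/2},\qquad \|D_xR^*YRu\|_2\le C\|Y\|_\star T_s^{1/2}/s .
\]
Expand the two expressions by (\ref{prod}) and apply the Cauchy--Schwarz inequality to each term, using these bounds and $\|R\|\le1/s$. \hfill$\Box$

\begin{lemma}\label{Lpos}
Along a subsequence, there are self-adjoint operators $Y$ with $\|Y\|_\star\le CM^{1/2+\epsilon}$ such that, on the range of $1\{\theta M\le Q\le M\}$,
\[
i[E,Y]\ge cM(N+1)^{1/2}-CM^{\epsilon-3/2}N^3 .
\]
\end{lemma}

\noindent{\em Proof:} When $N$ is small, $f$ acts on the signal as strongly as $H$ does, so the operator $G$ of Lemma~\ref{Lvir} needs a correction. Let $g=(1+N/\ell)^{-\alpha}$, where the constant $\ell$ will be chosen below. We first show that, for $\Psi=ag$ and $\Psi=a^3g$,
\begin{equation}\label{taylor}
\mathcal R(\Psi):=[f,\Psi]-[a,f][a^*,\Psi]-[f,a^*][a,\Psi]\quad\mbox{satisfies}\quad\|\mathcal R(\Psi)\|\le C_\ell .
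\end{equation}
Taylor's formula and (\ref{lip}) give $\|\mathcal R(e^{\xi a^*-\bar\xi a})\|\le C|\xi|^2$. Commuting $a$ repeatedly with the Weyl expansion of a thermal state gives
\[
a^je^{-tN}=\frac{(1-e^t)^{-j}}{\pi(1-e^{-t})}\int_{\mathbb C}\xi^je^{-\frac12\coth(t/2)|\xi|^2}e^{\xi a^*-\bar\xi a}\,d\xi .
\]
Thus $\|\mathcal R(a^je^{-tN})\|\le C(1+t^{-1/2})$ for $j=1,3$. Since $g$ is a multiple of $\int_0^\infty t^{\alpha-1}e^{-t\ell}e^{-tN}dt$, (\ref{taylor}) follows.

Apply Lemma~\ref{Lcoh} to $w=M^{-1/2}[a,f]$, and choose a polynomial $p$ within $\eta\le1$ of $\mathsf w$ on $|z|\le3$. Let $q=p|_{a=0}$ and $\beta=M^{1/2}\hat q$. This operator acts on the pump only. For large $M$ we have $\|\beta\|\le CM^{1/2}$, with $C$ independent of $\eta$. The operators $[a,\Psi]$ and $[a^*,\Psi]$ are weighted shifts with weights at most $C_\ell(N+1)^{\epsilon-1/2}$, so their products with $\hat p-\hat q$ tend to zero in norm. Hence, for large $M$,
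\begin{equation}\label{freeze}
\|[f-\beta a^*-\beta^*a,\Psi]\|\le C_\ell\eta M^{1/2}.
\end{equation}

Now let $P=b^*a^3+\beta^*a$ and $Y=i(Pg-gP^*)$. The bound on $\|Y\|_\star$ follows from the weights just mentioned. The terms $[f,b^*]a^3g$ and $[E,\beta^*]ag$ are $o(M)$. So is the effect of reordering the pump operators in any term of $[P+P^*,Y]$ which contains $\beta$ or $\beta^*$. In these same terms, moving $g$ past a signal operator costs a relative error $O(1/(N+\ell))$. Since $-[P+P^*,P-P^*]=2[P,P^*]$, (\ref{freeze}) gives
\[
i[E,Y]\ge i[H,G]+2g^{1/2}\big(3\beta b^*a^2+3a^{*2}b\beta^*+\beta\beta^*\big)g^{1/2}-\mathcal E,
\]
where $\mathcal E=CMg(N+1)^2/(N+\ell)+C_\ell\eta M$ and $C$ is independent of $\ell$ and $\eta$.

Let $\vartheta=1-(1-\epsilon/3)N/(N+\ell)$ and $Z=3\vartheta^{1/2}b^*a^2+\vartheta^{-1/2}\beta^*$. Expanding $Z^*Z\ge0$ shows that the middle term is at least $-18g\vartheta N_bN(N-1)$, up to another error of the form $\mathcal E$. Put
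\[
\omega=g\Big(N+1+\frac{(N+1)^3}{N+\ell}\Big)\ge\ell^{1/2}\,\frac{g\,(N+1)^2}{N+\ell}.
\]
By (\ref{vir}), (\ref{dform}) and $g_0\ge g_1$,
\[
i[E,Y]\ge(cN_b-CM\ell^{-1/2})\,\omega-e-C_\ell\eta M .
\]
Here $3N_b\ge\theta M-N$. Choose $\ell$ large and then $\eta$ small. For fixed $\ell$, the weight $\omega$ is comparable to $(N+1)^{1/2+\epsilon}$, and $e\le CN^{3/2+\epsilon}$. Thus $i[E,Y]\ge(cM-CN)(N+1)^{1/2+\epsilon}$. The claim follows by treating $N\le cM/2C$ and $N>cM/2C$ separately. \hfill$\Box$

\medskip
The measures $\pi^{-2}\langle z|uu^*|z\rangle dz$, rescaled by $z\mapsto z/\sqrt M$, have weak limits $\mu$ along subsequences. Each such {\em limit measure} is supported in $\{\theta\le Q\le1\}$, and $\ev{\hat p}\to\int p\,d\mu$ for every polynomial $p$.

\begin{lemma}\label{Lphase}
Every limit measure is supported in $\{a=0\}$ and is invariant under rotations of $b$.
\end{lemma}

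\noindent{\em Proof:} Take $\ell=\eta M$ in (\ref{upper}). By (\ref{hyp}) and (\ref{stat}), $\limsup M^{-3/2}\ev{N^{3/2}}\le C\eta^{1/2}$ for every $\eta\in(0,1)$. This proves the claim about the support.

{\em Step 1: small values of $E$ have vanishing probability.} Let $s_0=M^{1.09}$ and $s_1=M^{1.27}$. By Lemma~\ref{Lres}, $T_{s_0}\le CM^{0.48}\log M$ and $T_{s_1}\le CM^{0.24}\log M$. By (\ref{hyp}), $|\ev{\G(W)}|\le C\|W\|$ for every $W$. Apply this to $W=s^2R^*YR$ and use Lemmas \ref{Lres}--\ref{Lpos}:
\[
\|(N+1)^{1/4}u_s\|_2^2\le CM^\epsilon\big(M^{-1/2}T_s+sM^{-1.1}\log M\big).
\]
Hence $\|u_{s_0}\|_2\to0$ and $\|(N+1)^{1/4}u_{s_1}\|_2^2\le CM^{0.18}$. Let $\Pi_0=1\{N\le M^{0.38}\}$. Then $\|(1-\Pi_0)u_{s_1}\|_2^2\le CM^{-0.01}$. Also $\|\Pi_0E\|\le CM^{1.07}$, so
\[
\|\Pi_0u_{s_1}\|_2=\|\Pi_0(E-is_0)\,s_1R_{s_1}R_{s_0}u\|_2\le C\|u_{s_0}\|_2 .
\]
Therefore $\|u_{s_1}\|_2\to0$.

{\em Step 2: even harmonics.} Let a dot denote differentiation along the classical flow of $H$, namely $\dot a=-3i\bar a^2b$, $\dot b=-ia^3$. A direct calculation shows that
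\begin{equation}\label{X1}
X_1=(9N^2+27NN_b+27N_b^2)\,b^2-a^6\quad\mbox{satisfies}\quad\dot X_1=-27i\,H\,(N+N_b)\,b^2 .
\end{equation}
For $X=Q^qX_1^j$ with $q\ge0$ and $j\ge1$, we therefore have $\dot X=Hp$, where $p$ is a polynomial whose restriction to $a=0$ is a nonzero multiple of $N_b^{q+2j-1}b^{2j}$. In operator form, $i[E,\hat X]=M^{-1}E\hat p+O(1)$. Take $s=s_1$ and $W=MR\hat X$. Then $W=O(M/s)$ and $i[E,W]=\hat p+isR\hat p+O(M/s)$. By (\ref{hyp}) and Lemma~\ref{Ldis},
\[
|\ev{\hat p}|\le C\|u_{s_1}\|_2+CMT_{s_1}/s_1\to0 .
\]
As $N_b$ is bounded away from zero on the support of $\mu$, polynomial approximation gives $\int N_b^qb^{2j}d\mu=0$ for all $q\ge0$ and $j\ge1$.

{\em Step 3: odd harmonics.} Let $p=N_b^qb^m$ with $m$ odd, so that $\hat p$ lowers $Q$ by $3m$. Choose a Schwartz function $\varphi$ with integral one and Fourier transform supported in $[-1,1]$. With $\Delta=M^{3/5}$, put
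\[
W=\int\varphi(t)\,e^{iHt/\Delta}\,\hat p\,e^{-iHt/\Delta}dt .
\]
By (\ref{stat}), $\ev{W-\hat p}\to0$. Let $\Pi=1\{M\le|H|\le\eta M^2,\ \theta M\le Q\le M\}$, with $\eta$ from Lemma~\ref{Lgap}. That lemma gives $\Pi W\Pi=0$. Moreover, $\|(1-\Pi)u\|_2\to0$, since $\|1\{|H|<M\}u\|_2\le C\|u_{s_0}\|_2$ and $\|Hu\|_2=o(M^2)$. Thus $\int p\,d\mu=0$.

All moments of $\mu$ are therefore rotation invariant, and $\mu$ has compact support. \hfill$\Box$

\medskip
We now return to the truncated dynamics. The first condition in (\ref{hyp}) will come from the entropy produced by the vacuum noise.

\begin{lemma}\label{Ldyn}
Fix $t>0$. On $\HH_M$,
\begin{equation}\label{Hdec}
\Phi_t^M(H)=e^{-\nu t}H+O(M),\qquad \Phi_t^M(H^2)=e^{-2\nu t}H^2+O(M^3).
\end{equation}
Furthermore, let $M\to\infty$, allowing $f\in\W_\delta$ and the initial state to depend on $M$. If the initial state is supported in $\HH_M$ and $\ev{H^2}_0=o(M^4)$, then
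\begin{equation}\label{Qdec}
\ev Q^M_t=e^{-\kappa_bt}\ev Q_0+o(M).
\end{equation}
\end{lemma}

\noindent{\em Proof:} In this proof, $E$, $\G$ and $B=i[f_M,Q]$ refer to the truncated system. By (\ref{prod}), $\G(E)=-\nu E+O(M)$ and $\G(E^2)=-2\nu E^2+O(M^3)$, which gives (\ref{Hdec}).

Suppose first that $\rho_0$ is invertible on $\HH_M$, a property preserved by the evolution. Let $\rho=\rho_\tau^M$ have eigenvalues $p_j$, and let $x_{ij}$ be the matrix elements of $x$ in its eigenbasis. Using $p\log(p/p')\ge2(p-\sqrt{pp'})$ and $[x,x^*]=1$, we find
\[
-\frac d{d\tau}\tr\rho\log\rho=\sum_{x=a,b}\kappa_x\sum_{i,j}|x_{ij}|^2p_j\log\frac{p_j}{p_i}\ge\sum_{x=a,b}\kappa_x\big(\|[x,\sqrt\rho]\|_2^2-1\big).
\]
The entropy lies between $0$ and $\log\dim\HH_M$. Hence $\int_0^t\|[x,(\rho^M_\tau)^{1/2}]\|_2^2\,d\tau\le C\log M$. By continuity, this holds for every initial state supported in $\HH_M$.

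Let $\sigma$ be the state proportional to $\int_0^te^{\kappa_b\tau}\rho^M_\tau d\tau$. Integration by parts gives $\|\G_*(\sigma)\|_1\le C$. By the theorem of Wigner and Yanase \cite{WY}, $\rho\mapsto\|[X,\sqrt\rho]\|_2^2$ is convex for every Hermitian matrix $X$. Applying this to the quadratures gives $\|[x,\sqrt\sigma]\|_2^2\le C\log M$.

Fix a small $\theta>0$. Take cutoffs with $\zeta=1$ on $[3\theta,1]$, $\zeta'\zeta=\zeta$, and $\zeta'=0$ on $[0,\theta]$. By (\ref{cut}) and (\ref{Hdec}), the operator $u=\zeta\sqrt\sigma$ and the perturbation $\zeta'f_M\zeta'$ satisfy (\ref{hyp}). Lemma~\ref{Lphase} gives $\tr(u^*Nu)=o(M)$. It also shows that each limit measure $\mu$ is invariant under $(a,b)\mapsto(e^{i\varphi}a,e^{3i\varphi}b)$.

The function $\langle z|B|z\rangle$ is a derivative of $\langle z|f_M|z\rangle$ along these rotations, so it has mean zero on every orbit. By (\ref{lip}), Lemma~\ref{Lcoh} applies to $w=B/M$. Every limit point of $\tr(u^*Bu)/M$ therefore has the form $\int\mathsf w\,d\mu=0$. Replacing $uu^*$ by $\sigma$ changes these two traces by at most $C\theta M$, and $\theta$ is arbitrary. Thus $\tr\sigma N$ and $\tr\sigma B$ are $o(M)$. Since $\G(Q)=-\kappa_bQ+(\kappa_b-\kappa_a)N+B$, this proves (\ref{Qdec}). \hfill$\Box$

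\begin{lemma}\label{Lloc}
Let $Y=Q$ or $Y=|H|^{1/2}$. For every $\eta>0$ there is $\eta'>0$ with the following property. Suppose that $Z\ge0$ commutes with $Q$, and that $\Phi_1^M(Y)\le Z+\eta'M$ on $\HH_M$ for all $f\in\W_\delta$ and all $M\ge M_0$. Then, for all $f\in\W_\delta$, we have $\Phi_1(Y)\le Z+\eta Q+C$ as forms on the span of the number states.
\end{lemma}

\noindent{\em Proof:} Let $\psi_j=1\{2^j\le Q+1<2^{j+1}\}\psi$. Since $Y^2\le C(Q+1)^2$, the Kadison--Schwarz inequality and Lemma~\ref{Ltrunc} give
\[
|\langle\psi_i,\Phi_1(Y)\psi_j\rangle|\le C2^{\min\{i,j\}}\|\psi_i\|\|\psi_j\| .
\]
Partition the indices into consecutive blocks of length $l$, and average over the $l$ possible offsets. A pair $i,j$ is separated for a fraction at most $|i-j|/l$ of the offsets. By Schur's test, the terms joining different blocks contribute on average at most $Cl^{-1}\langle\psi,(Q+1)\psi\rangle$.

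On a block $n\le Q+1<2^ln$, use (\ref{trunc}) with $M=Kn$, where $K\ge2^l$. If $Kn\ge M_0$, this gives $\Phi_1(Y)\le Z+(\eta'K+C4^lK^{-1/2})(Q+1)$ on that block. On the remaining blocks, $\Phi_1(Y)$ is bounded by a constant. Choose $l$ large, then $K$ large, and then $\eta'$ small. \hfill$\Box$

\medskip
\noindent{\em Proof of Theorem \ref{T1}.} We claim that for every $\eta'>0$ there is $C'$ such that, for all large $M$ and all $f\in\W_\delta$,
\[
\Phi_1^M(Q)\le e^{-\kappa_b}Q+C'|H|^{1/2}+\eta'M\quad\mbox{on }\HH_M .
\]
Otherwise there would be unit vectors violating this inequality along a sequence with $M,C'\to\infty$. They would satisfy $\ev{|H|^{1/2}}_0\le M/C'$ and hence $\ev{H^2}_0=o(M^4)$, contradicting (\ref{Qdec}). Also, (\ref{Hdec}), the operator Jensen inequality and operator monotonicity of the fourth root give
\[
\Phi_1^M(|H|^{1/2})\le\Phi_1^M(H^2)^{1/4}\le e^{-\nu/2}|H|^{1/2}+CM^{3/4}.
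\]

Fix $\eta>0$. Applying Lemma~\ref{Lloc} to these two estimates in turn, we obtain $C'>0$ such that
\[
\Phi_1(Q)\le(e^{-\kappa_b}+\eta)Q+C'|H|^{1/2}+C,\qquad
\Phi_1(|H|^{1/2})\le e^{-\nu/2}|H|^{1/2}+\frac{\eta^2}{C'}Q+C .
\]
Since $c_*=\min\{\kappa_b,\nu/2\}$, the Lyapunov operator $V=Q+(C'/\eta)|H|^{1/2}$ satisfies
\[
\Phi_1(V)\le(e^{-c_*}+2\eta)V+C,\qquad Q\le V\le C(Q+1).
\]
By truncation and lower semicontinuity, the first inequality holds in expectation for every state with $\ev Q_0<\infty$. Choose $\eta$ so that $e^{-c_*}+2\eta\le e^{-c_2}$ and iterate. Lemma~\ref{Ltrunc} covers noninteger times, and (\ref{ms}) follows.

For the converse, fix $f$ and $t$. We use (\ref{trunc}) with $M=Kn$, letting first $n$ and then $K$ tend to infinity. The number state $|0,n\rangle$ has $\ev{H^2}_0=6n$, so (\ref{Qdec}) gives $\ev Q_t/\ev Q_0\to e^{-\kappa_bt}$. Next, start from an eigenvector of $H$ with $Q=n$ and largest eigenvalue $\lambda$. Then $\lambda\ge cn^2$, and (\ref{Hdec}) shows that $H/\lambda\to e^{-\nu t}$ in probability in the truncated system. As $Q+1\ge c|H|^{1/2}$, we get $\liminf\ev Q_t/\ev Q_0\ge ce^{-\nu t/2}$, with $c$ independent of $t$. Since $t$ is arbitrary, (\ref{ms}) forces $c_2\le\kappa_b$ and $c_2\le\nu/2$. \hfill$\Box$

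\section{Comparison with the Semi-Classical Model and the Two-Photon Amplifier}\label{sec:OPA}

In this section, the perturbation is a squeezing of the pump,
\begin{equation}\label{sq}
f=\tfrac i2\Gamma(b^{*2}-b^2),\qquad\Gamma>0,
\end{equation}
which corresponds to the sector constant $\gamma=1/\Gamma$ in \cite{P13}. The semi-classical equations are
\begin{equation}\label{cl}
\dot a=-ik\chi\bar a^{k-1}b-\tfrac12\kappa_aa,\qquad\dot b=-i\chi a^k+\Gamma\bar b-\tfrac12\kappa_bb .
\end{equation}
For both values of $k$, they have the solution $a=0$, $b=\sqrt n\,e^{(\Gamma-\kappa_b/2)t}$. One might suspect that noise stabilizes the amplifier simply by moving it off the plane $a=0$. Each part of the next theorem rules out this explanation.

\begin{theorem}\label{T2}
Let $f$ be given by (\ref{sq}).
\begin{enumerate}
\item[(i)] If $k=3$ and $\Gamma>\kappa_b/2$, then $Q$ grows exponentially along the solutions of (\ref{cl}) for a nonempty open set of initial conditions.
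\item[(ii)] Start the quantum system (\ref{sys}) with the signal in the vacuum and the pump in the coherent state of amplitude $\sqrt n$. For every fixed $t\ge0$,
\[
\lim_{n\to\infty}\frac{\ev Q_t}{\ev Q_0}=\begin{cases}e^{(2\Gamma-\kappa_b)t},&k=2,\\ e^{-\kappa_bt},&k=3.\end{cases}
\]
In particular, if $k=2$ and $\Gamma\ge\kappa_b/2$, then (\ref{ms}) fails for every $c_2>0$.
\end{enumerate}
\end{theorem}

\noindent{\em Proof:} We again take $\chi=1$.

(i) With $X_1$ as in (\ref{X1}), define the functions
\[
F=2\Gamma\,{\rm Re}\,b^2-\kappa_bN_b,\qquad U=\frac{2\Gamma\,{\rm Re}X_1}{9Q}-\frac{\kappa_bQ^2}9,\qquad V_0=U-\frac{E^2}\nu .
\]
On $a=0$ we have $U=N_bF$, and the linear part of (\ref{cl}) gives $\dot N_b=F$ and $N_b\dot F=F^2+4f^2$. By homogeneity, the linear part contributes $2F^2+4f^2+O(|a|Q^{3/2})$ to $\dot U$. By (\ref{X1}), the nonlinear part contributes $2Hf(1+2N/Q)$. Also $\dot E=-\nu H-\kappa_bf$. With $r=\kappa_b/\nu$, we obtain
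\[
\dot V_0=2F^2+2H^2+(4+2r)(Hf+f^2)+O(|a|Q^{3/2}+|H|N).
\]
The form in $(H,f)$ is positive definite because $0<r<2$. Moreover, $(F+\kappa_bN_b)^2+4f^2=4\Gamma^2N_b^2$ and $2\Gamma>\kappa_b$, so $F^2+f^2\ge cN_b^2$. Young's inequality now gives $\dot V_0\ge c(Q^2+H^2)-C_1N^2$.

To remove the last term, let $G=iQ^{1/2}(N+\eta Q)^{-3/2}(A-\bar A)$. Its derivative along the nonlinear part is
\[
Q^{1/2}\Big[\frac{\frac92H^2+18\eta QN^2N_b}{(N+\eta Q)^{5/2}}-\frac{2N^3}{(N+\eta Q)^{3/2}}\Big].
\]
Hence $\dot G\le-\frac12N^2+C\eta^{1/2}Q^2+C_\eta(H^2/Q^2+Q)$ along (\ref{cl}). For small $\eta$, the function $V=V_0-2C_1G$ satisfies $\dot V\ge cQ^2$ whenever $Q$ is large, and $V\le C(Q^2+1)$. Thus $V$, and with it $Q$, grows exponentially from every point at which $V$ exceeds a sufficiently large constant. This set is open, and it contains the points with $a=0$ and $b$ real and large.

(ii) For $k=3$, projecting the initial state onto $\HH_{4n}$ changes it by $o(1)$ in trace norm. By the second moment bound, this changes $\ev Q_t$ by $o(n)$. Since $\ev{H^2}_0=O(n)$, the claim follows from (\ref{trunc}) and (\ref{Qdec}), as in the proof of Theorem~\ref{T1}.

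Now let $k=2$. As $f$ is quadratic, $\G((Q+1)^p)\le Cp(Q+1)^p+C_p$ for every $p\ge1$, uniformly in the truncation. Hence $\frac d{dt}\ev W_t=\ev{\G(W)}_t$ for all polynomials $W$, and $\ev{Q^p}_t\le(Ce^{Ct}n)^p(1+o(1))$. Write $W\approx W'$ if the difference is a combination of monomials of degree at most three and quartic monomials containing $a$ or $a^*$. On bounded time intervals,
\begin{equation}\label{neg}
W\approx0\quad\Longrightarrow\quad|\ev W_t|\le Cn^{3/2}\ev{N+1}_t^{1/2}.
\end{equation}
For $k=2$, the noise terms $[x^*,E][E,x]$ in (\ref{prod}) are $\approx0$. This is the step which fails for $k=3$. With $\{\cdot,\cdot\}$ denoting the anticommutator, we therefore have
\begin{equation}\label{E2}
\G(E^2)\approx-2\nu E^2+(\nu-\kappa_b)\{E,f\}.
\end{equation}
In particular $\G(E^2)\le C(Q+1)^2$. As $\ev{E^2}_0=O(n)$, it follows that $\ev{H^2}_t=O(n^2)$.

Let $\mu$ be a limit measure, at scale $M=n$, of the states averaged over $[0,t]$. By the bounds above, it has compact support contained in $\{H=0\}$. For a polynomial $p$, the leading term of $\G(\hat p)$ is $n^{1/2}$ times the quantization of the derivative of $p$ along the classical flow of $H$. Hence $\mu$ is invariant under that flow. On $\{H=0\}$, the flow has either $N\equiv0$ or $N(\tau)=Q\,{\rm sech}^2(\sqrt{2Q}(\tau-\tau_0))$; see \cite{ABDP}. Thus $\int N\,d\mu=0$, which means that $\int_0^t\ev N_\tau d\tau=o(n)$.

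Write $b=b_1+ib_2$ with $b_1,b_2$ self-adjoint. The function $X=(N+N_b)b^2-a^4/4$ satisfies $\dot X=-iHb^2$ along the classical flow of $H$. Let $Z$ be the symmetrically ordered quantization of $Q^2/4-{\rm Re}X$, and let $Z_0=2b_2N_bb_2\ge0$. Then
\[
Z\approx Z_0,\qquad f^2\approx4\Gamma^2b_2b_1^2b_2,\qquad
\G(Z)\approx-\frac{\{H,f\}}{2\Gamma}-4b_2\big(\kappa_bb_1^2+(2\Gamma+\kappa_b)b_2^2\big)b_2 .
\]
Combining these with (\ref{E2}) and $b_1^2+b_2^2=N_b+\frac12$ gives $\G(E^2+Z)\le C(E^2+Z)+W$ for some $W\approx0$. Initially $\ev{E^2+Z}_0=o(n^2)$. By (\ref{neg}) and Gronwall's inequality, $\int_0^t\ev{Z_0}_\tau d\tau=o(n^2)$, and hence $\int_0^t\ev{b_2^2}_\tau d\tau=o(n)$. The result now follows by integrating the identity
\[
\G(Q)=(2\Gamma-\kappa_b)Q-(2\Gamma-\kappa_b+\kappa_a)N-8\Gamma b_2^2+2\Gamma .
\]
\hfill$\Box$

\medskip
The same example shows that the second derivative bound (\ref{lip}) cannot be dropped from Theorem~\ref{T1}. For $k=3$, add to (\ref{sq}) the term $-\sqrt6\,\chi\,(b^*|0\rangle\langle3|+b\,|3\rangle\langle0|)$, where the number states refer to the signal. The sum satisfies (\ref{sector}) for some $\delta$. The added term cancels $H$ on the signal vacuum, so a signal which starts in the vacuum stays there. The pump is then a linear amplifier, which is unstable for $\Gamma>\kappa_b/2$.

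\section{Conclusions}

We have shown that the lossy three-photon parametric amplifier is robustly mean square stable over $\W_\delta$ for every $\delta$, and that its optimal decay rate depends only on the two loss rates. Its semi-classical model and the quantum two-photon OPA are both destabilized by a finite amount of pump squeezing. Thus a semi-classical analysis can give a finite stability margin when the true margin is infinite.

The proof uses compactness and does not give explicit values of $c_1$ and $c_3$, which depend on $\delta$, $\chi$, $c_2$ and the loss rates. We have not treated the endpoint $c_2=c_*$, time-varying perturbations, or conversion of order $k\ge4$.

\end{document}
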